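# Wireless Power Transfer with Hidden Free-Riders: Exact Large-System Limits under Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract**—An energy transmitter (ET) cannot charge an energy user (EU) whom she does not know to exist. We ask how far beamforming can make up for this. The ET has $M$ antennas and faces a random number of EUs, with mean $K$ and diverging variance. The EUs have independent private utilities and private i.i.d. Rayleigh channels, and each may stay silent and harvest for free. In the limit $M/K\to\beta$, we optimize over all Bayesian incentive compatible, voluntary mechanisms that cover the ET's expected cost. For smooth, strictly concave utilities with types in a compact convex set, we give an explicit criterion that decides, except at equality, whether the social optimum is asymptotically attainable. When the criterion holds, an entry fee, a quadratic tariff, and a closed-form beamformer attain it. For weighted $\alpha$-fair utilities with $0<\alpha\le1/2$, we determine the optimal welfare exactly for every $\beta$. With identical square-root utilities, linear cost, and a slack power cap, the best mechanism attains the fraction $4\sqrt\beta/(1+\sqrt\beta)^2$ of the optimum for $\beta\le1$. In that case, one antenna per EU is necessary and sufficient for full efficiency.

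**Index Terms**—Wireless power transfer, public goods, mechanism design, energy beamforming, population uncertainty.

## 1 Introduction

### 1.1 Motivation

Zhang, Huang, and Zhang [1] observed that broadcast wireless power is a non-excludable public good. They prevent free-riding by an all-or-none rule: the ET transmits only if every EU joins her mechanism. This requires her to know the exact number of EUs. If devices may be asleep or absent, a missing reply no longer identifies a free-rider.

The authors of [1] sketch a repeated-game remedy for an unknown population. They also note that directional transmission can partially exclude an EU, and they leave multi-antenna systems to future work. We study these two issues together. An ET can reward a paying EU with a stronger beam without knowing where the free-riders are. However, the paying EUs compete for the same spatial dimensions, and every beam leaks.

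### 1.2 Challenges

An EU's private information now includes an $M$-dimensional channel, which he can misreport along with his utility. His outside option is also endogenous, since it depends on the beams formed for everyone else.

A converse must cover every way of worsening this outside option. The ET might randomize her power or threaten to switch off. She might also use only a few beams, so that a silent EU risks falling into a null. Because a silent EU's utility is concave in the transmit covariance, trading it off against the utility of the payers is a non-convex problem.

### 1.3 Solution Approach and Contributions

**Question 1.** *How many antennas does an efficient and voluntary power market need when EUs can hide?*

**Question 2.** *With fewer antennas, what is the largest welfare that any mechanism can achieve?*

We answer both by decomposing the received amplitude. In a large system with total power $P$, the ET can give EU $k$ the amplitude $\sqrt P(1+d_k)$, subject to $\sum_kd_k^2\le M$ to first order. The first term is a public good, and the boost $d_k$ is a private good. Under the assumptions of Section 3, our contributions are as follows.

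- *Mechanism Design:* We construct a posted-price mechanism that sells the boosts. It has an exact Bayesian Nash equilibrium in which subscribers report their true channel directions (Proposition 1).
- *Efficiency Criterion:* For general concave utilities, we find the largest revenue compatible with efficient provision. If it exceeds the cost, our mechanism is asymptotically efficient. If it is below the cost, every mechanism loses a constant fraction of the welfare (Theorem 1).
- *Optimal Welfare:* For weighted $\alpha$-fair utilities with $\alpha\le1/2$, we find the limiting optimal welfare at every antenna ratio, and posted prices attain it (Theorem 2).

Section 2 discusses earlier work, and Section 3 gives the model. Section 4 treats complete information. Sections 5 and 6 answer the two questions, Section 7 evaluates the formulas, and Section 8 concludes. All proofs are in the appendices.

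## 2 Related Work

Work on massive MIMO power transfer, such as [2], [3], takes the receivers to be cooperative. Jindal and Luo [4] studied multicasting with proportionally many antennas and users, where the largest Wishart eigenvalue bounds the common power gain by $(1+\sqrt\beta)^2$. The closest economic model is [1], which has one antenna and a known population, and uses Nash rather than Bayesian equilibrium.

Large public goods economies are well understood at two extremes. Without exclusion, Mailath and Postlewaite [5] showed that provision collapses when cost is proportional to the population. See [6], [7] for the associated square-root revenue bounds. With costless exclusion, Norman [8] showed that fixed fees can be asymptotically optimal. Our model lies between these extremes, with the extent of exclusion set by the channel geometry. As in Saijo and Yamato [9], a non-participant keeps consuming the good. Our converses use the small-influence idea of Al-Najjar and Smorodinsky [10] and Myerson's envelope argument [11].

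We also need a Gaussian comparison for low-rank projections, of the kind studied by Montanari and Zhou [12]. Matrix versions of Gordon's inequality have recently been developed in [13], [14], and we claim no novelty for this tool. Appendix B proves the form we use. It follows the Ghirlanda–Guerra perturbation and the proof of Talagrand's positivity principle, as presented in [15]. The fact that such perturbations make matrix overlaps symmetric is due to Panchenko [16].

## 3 System Model and Problem Formulation

### 3.1 System Model

*Population:* Each of $N$ devices is active independently with probability $\pi$. The active devices are the EUs. Their number $n$ has mean $K=\pi N$, and sums over $k$ run over EUs unless stated otherwise. An inactive device sends no message, and the ET cannot distinguish it from a silent EU.

*Power and Cost:* The ET chooses an $M\times M$ transmit covariance $Q\succeq0$ with power $P=\operatorname{tr}Q\le P_{\max}$. Her cost is $KC(P)$, where $C$ is convex, strictly increasing, and continuously differentiable, with $C(0)=0$. EU $k$ has channel $h_k\sim\mathcal{CN}(0,I_M)$ and receives
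$$q_k=h_k^*Qh_k,\tag{1}$$
whether or not he participates.

*Utility of EUs:* EU $k$ obtains $U(\theta_k,q_k)$ minus his payment. His type $\theta_k\sim F$ can describe his battery state, demand, and path loss. All types and channels are independent. Their distributions are common knowledge, while $(\theta_k,h_k)$ is private.

**Assumption 1.** $K\to\infty$, $M/K\to\beta\in(0,\infty)$, and $\operatorname{Var}n=K(1-\pi)\to\infty$.

The last condition allows $\pi\to1$, so the ET's uncertainty may concern a vanishing fraction of the devices.

**Assumption 2.** The support $\Theta$ of $F$ is a compact convex subset of a Euclidean space, possibly a point. The function $U$ is continuous on $\Theta\times[0,\infty)$ and continuously differentiable where $q>0$. It is strictly increasing and strictly concave in $q$, with $U(\theta,0)=0$ and $\partial_qU\to0$ as $q\to\infty$.

Examples are the throughput $\theta_1\log(1+\theta_2q)$ and the weighted $\alpha$-fair utility $\theta q^{1-\alpha}$, $0<\alpha<1$, with positive parameters. Both appear in [1]. By concavity and compactness, for each $\eta>0$ there is $L_\eta$ such that
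$$|U(\theta,q)-U(\theta,q')|\le U(\theta,|q-q'|)\le\eta+L_\eta|q-q'|.\tag{2}$$

### 3.2 Problem Formulation

The social welfare and its complete-information optimum are
$$SW(Q)=\sum_kU(\theta_k,q_k)-KC(\operatorname{tr}Q),\qquad SW^o=\mathbb E\max_QSW(Q).\tag{3}$$

A mechanism maps the received messages to a covariance and to payments with finite expectations. It may randomize and may depend on device identities. A silent device pays nothing. By the revelation principle, we may take each message to be a report of $(\theta_k,h_k)$.

### 3.3 Desirable Mechanism Properties

We use Bayesian versions of the four properties in [1].

- (E1) **Efficiency:** $\mathbb E\,SW(Q)/SW^o\to1$.
- (E2) **Incentive compatibility:** Given $(\theta_k,h_k)$, truthful reporting maximizes an EU's expected payoff when the others are truthful.
- (E3) **Voluntary participation:** Given $(\theta_k,h_k)$, truthful reporting is at least as good as silence. The ET's expected payoff is non-negative.
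- (E4) **Budget balance:** The ET receives exactly the EUs' payments.

A mechanism is *feasible* if it satisfies (E2)–(E4) exactly. Let $SW^*$ be the supremum of expected welfare over feasible mechanisms.

## 4 Large-System Allocation Scheme

Suppose that type $\theta$ receives the boost $d(\theta)\ge0$. The large-system welfare problem is
$$W^o=\max_{0\le P\le P_{\max},\ \mathbb E d^2\le\beta}\ \mathbb E\,U\big(\theta,P(1+d(\theta))^2\big)-C(P).\tag{4}$$

For $P>0$ and a price $\kappa>0$, consider
$$\max_{d\ge0}\ U\big(\theta,P(1+d)^2\big)-\kappa d^2.\tag{5}$$
The objective is strictly concave in $d^2$. Its maximizer is positive and continuous in $(\theta,\kappa)$, and decreases strictly from $\infty$ to $0$ as $\kappa$ increases. Hence exactly one price gives $\mathbb Ed^2=\beta$, and the resulting boosts solve (4) for that $P$. By (2), their value is continuous in $P$, so (4) has a maximizer. We assume throughout that $W^o>0$.

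**Scheme 1 (Large-System Allocation).** Fix a maximizer $(P^o,d^o)$ of (4), with price $\kappa^o$. Type $\theta$ receives $q^o(\theta)=P^o(1+d^o(\theta))^2$.

**Lemma 1.** *Under Assumptions 1 and 2, $SW^o/K\to W^o$.*

## 5 Beam and Tariff Mechanism

### 5.1 The Mechanism

**Mechanism 1 (Beam And Tariff, BAT).** The ET posts a power $P>0$, a tolerance $\varepsilon>0$, and a finite menu $\mathcal M$ of pairs $(d,t)$, where $d>0$ is a boost and $t$ is its price.

- **Messages:** An EU either stays silent or subscribes. A subscriber names an item $(d_k,t_k)\in\mathcal M$ and a unit vector $v_k\in\mathbb C^M$.
- **Outcome:** Each subscriber pays $t_k$. With sums over subscribers, the ET computes
$$Z=\Big(1+\frac1M\sum_kd_k\Big)I-\sum_k\frac{d_k}{1+d_k}v_kv_k^*,\qquad \widetilde Q=P\frac{Z^{-2}}{\operatorname{tr}Z^{-2}}.\tag{6}$$
She transmits $Q=\widetilde Q$ if $\sum_kd_k^2\le M$, $Z\succeq\varepsilon I$, and $Mv_k^*\widetilde Qv_k\ge P$ for every subscriber. Otherwise she falls back to $Q=PI/M$.

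This beamformer delivers all the requested boosts simultaneously.

**Lemma 2.** *Fix $\delta>0$ and a menu. There is $\varepsilon>0$ such that the following holds as $M\to\infty$, uniformly over subscriptions with $\sum_kd_k^2\le(1-\delta)M$. If the $v_k$ are independent and uniform, the fallback has vanishing probability, and*
$$\max_k\big|Mv_k^*Qv_k-P(1+d_k)^2\big|\to0\quad\text{in probability.}$$

### 5.2 Properties of the BAT Mechanism

Represent silence by the item $(0,0)$. Let $\mathcal M(\theta)$ be the set of maximizers of $U(\theta,P(1+d)^2)-t$ over $\mathcal M\cup\{(0,0)\}$.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold and $\mathbb E\max_{\mathcal M(\theta)}d^2<\beta$. For a suitable $\varepsilon$ and all large $K$, the BAT Mechanism has a symmetric, possibly mixed, Bayesian Nash equilibrium in which every subscriber reports $v_k=h_k/\|h_k\|$. In this equilibrium,*
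$$\liminf\frac1K\mathbb E\sum_kt_k\ge\mathbb E\min_{\mathcal M(\theta)}t,\qquad\liminf\frac1K\mathbb E\sum_kU(\theta_k,q_k)\ge\mathbb E\min_{\mathcal M(\theta)}U\big(\theta,P(1+d)^2\big).$$

Under the tariff $\kappa^od^2$, type $\theta$ gains
$$s(\theta)=U(\theta,q^o(\theta))-\kappa^od^o(\theta)^2-U(\theta,P^o)$$
over silence. Adding the largest entry fee that keeps every type gives the revenue per EU
$$R=\kappa^o\beta+\min_{\theta\in\Theta}s(\theta).\tag{7}$$

**Theorem 1 (Efficiency Criterion).** *Suppose that Assumptions 1 and 2 hold and $W^o>0$.*

*(a) If $R>C(P^o)$, a sequence of BAT Mechanisms with prices of the form $t_0+\kappa d^2$ satisfies (E1)–(E4).*

*(b) If $R<C(P^o)$, then $\limsup SW^*/SW^o<1$.*

Part (b) rests on a rigidity property. An efficient covariance must spread its power over many beams, so a silent EU receives almost exactly $P^o$. The ET therefore cannot make free-riding risky without giving up welfare. The proof never uses channel misreports, so (b) holds even if she can verify the channels of participants.

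## 6 Optimal Mechanism at Every Antenna Ratio

We now take $U(\theta,q)=\theta q^a$, where $a=1-\alpha\in(0,1)$ and $\Theta=[\underline\theta,\overline\theta]\subset(0,\infty)$. For a non-decreasing $d:\Theta\to[0,\infty]$, put $g=(1+d)^{2a}-1$. Define
$$\begin{aligned}W^*=\sup_{P,\,d}\quad&P^a\,\mathbb E\big[\theta(1+g(\theta))\big]-C(P)\\ \text{s.t.}\quad&0\le P\le P_{\max},\qquad\mathbb Ed^2\le\beta,\\&P^a\,\mathbb E\Big[\theta g(\theta)-\int_{\underline\theta}^{\theta}g\Big]\ge C(P).\end{aligned}\tag{8}$$

**Theorem 2 (Optimal Welfare).** *Consider these utilities under Assumptions 1 and 2. For every $\alpha\in(0,1)$, feasible BAT Mechanisms achieve welfare at least $KW^*-o(K)$. If $\alpha\le1/2$, no feasible mechanism does better to first order:*
$$\lim SW^*/K=W^*.$$

Thus a design problem with $M$-dimensional private channels and matrix-valued outcomes reduces to one-dimensional screening. For $\alpha\le1/2$, threats, lotteries, and low-rank beams give no first-order advantage over posted prices.

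## 7 Numerical Results

The following formulas are consequences of the theorems. Write $\gamma=(1+\sqrt\beta)^2$.

**Corollary 1.** *Under Assumptions 1 and 2, let $U=\theta q^a$ and $C(P)=cP^\zeta$ with $\zeta\ge1$. Suppose that the power cap is slack in (4).*

*(a) With identical types, (E1)–(E4) are achievable if $\beta>\beta^*$ and not if $\beta<\beta^*$, where*
$$\beta^*=\Big[(1-a/\zeta)^{-1/(2a)}-1\Big]^2.$$

*(b) With identical types, $a\ge1/2$, and $\beta\le\beta^*$,*
$$\lim\frac{SW^*}{SW^o}=\frac{\big[(\zeta/a)(1-\gamma^{-a})\big]^{a/(\zeta-a)}}{(1-a/\zeta)\gamma^a}.$$
*For $a=1/2$ and $\zeta=1$, this is $4\sqrt\beta/(1+\sqrt\beta)^2$.*

*(c) With heterogeneous types, $a=1/2$, and $\zeta=1$, the threshold in (a) becomes $(\mathbb E\theta)^2\,\mathbb E[\theta^2]/\underline\theta^4$.*

For identical types and linear cost, the thresholds are:

| $\alpha$ | 1/4 | 1/2 | 3/4 | $\to1$ |
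|---|---|---|---|---|
| Antennas per EU, $\beta^*$ | 2.31 | 1 | 0.60 | 0.42 |

**Observation 1.** *A small array can recover most of the welfare.* For $\alpha=1/2$ in this table, the optimal efficiency is 33% at $\beta=0.01$, 73% at $\beta=0.1$, and 89% at $\beta=0.25$.

**Observation 2.** *Private utilities make full efficiency more expensive.* In (c), weights uniform on $[1,2]$ raise the threshold from 1 to 5.25.

## 8 Conclusion

In large Rayleigh systems, beamforming can replace knowledge of the population, and the number of antennas required is computable. Several questions remain. For $\alpha>1/2$ we have the efficiency criterion and an achievable welfare, but not the exact optimum when the criterion fails. Proposition 1 establishes one equilibrium and does not describe all equilibria. We also do not treat correlated fading, collusion, or duplicated identities.

## Appendix A: Proofs

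### A.1 Preliminaries

Let $H=(h_1,\dots,h_n)$, and let $\mathbb E_h$ average over a fresh channel $h$. We write $\|\cdot\|$ for the operator norm. We use the standard facts that $\|H\|^2/K$ is $O(1)$ with probability tending to one and is bounded in $L^2$. The next lemma is proved in Appendix B.

**Lemma 3.** *Fix $r$, $L$, $\eta>0$, and $0\le\kappa_0<\kappa$. Let $n\le LM$. Let $f_1,\dots,f_n:[0,\infty)\to[0,\infty)$ be deterministic and convex, with $f_k(0)=0$ and $f_k(z)\le L+\kappa_0z^2$. Put*
$$f_k^\kappa(z)=\sup_{d\ge0}\,[f_k(z+d)-\kappa d^2].$$
*With probability tending to one as $M\to\infty$, uniformly in these data, every $Q\succeq0$ of trace one and rank at most $r$ satisfies*
$$\sum_kf_k\big(\sqrt{h_k^*Qh_k}\big)\le\kappa M+\sum_k\mathbb E_hf_k^\kappa\big(\sqrt{h^*Qh}\big)+\eta M.$$

For $f(z)=yz^2$ with $y<\kappa$, we have $f^\kappa(z)=\kappa yz^2/(\kappa-y)$.

We write $o_1(K)$ for a random variable that does not depend on $Q$ and has expected absolute value $o(K)$. When we apply Lemma 3 conditionally on the EUs and their types, its error is $o_1(K)$. This is because the error is $o(K)$ in probability and is at most a constant times $K+n+\|H\|^2$.

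Now fix a feasible mechanism. Let $\nu_\theta$ be the law of $q_k$, and $\tau(\theta)$ the expected payment, when device $k$ is active and reports $\theta$ with its true channel. Let $\nu_\varnothing$ be the law of $q_k$ when it is active but silent. We average all three over the $N$ devices. Feasibility gives
$$V(\theta):=\int U(\theta,q)\,d\nu_\theta-\tau(\theta)\ge\max\Big\{\int U(\theta,q)\,d\nu_{\theta'}-\tau(\theta'),\ \int U(\theta,q)\,d\nu_\varnothing\Big\}\tag{9}$$
for all $\theta,\theta'$, together with $\mathbb E\tau(\theta)\ge\mathbb EC(P)$.

**Lemma 4.** *For every $\theta$, $\int U(\theta,q)\,d\nu_\varnothing=\mathbb E\,\mathbb E_hU(\theta,h^*Qh)+o(1)$.*

*Proof.* Let $\Lambda=\mathbb E_hU(\theta,h^*Qh)$. By Jensen's inequality, $0\le\Lambda\le U(\theta,P_{\max})$. A silent EU looks inactive, and his channel is independent of $Q$. The left side therefore equals
$$\frac1N\sum_{k=1}^N\mathbb E[\Lambda\mid k\text{ inactive}]=\mathbb E\Lambda-\frac{\operatorname{Cov}(\Lambda,n)}{N(1-\pi)}.$$
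The last term has absolute value at most $U(\theta,P_{\max})/\sqrt{K(1-\pi)}$. ∎

### A.2 Proof of Lemma 2

Put $y_k=d_k/(1+d_k)$ and $z_0=1+M^{-1}\sum_kd_k$. There are $O(M)$ subscribers, and the $y_k$ are bounded away from one.

*Positivity of $Z$.* Let
$$\chi(\kappa)=\kappa+\frac1M\sum_k\frac{\kappa y_k}{\kappa-y_k}.$$
Then $\chi(1)=z_0$ and $\chi'(1)=1-M^{-1}\sum_kd_k^2\ge\delta$, and $\chi''$ is uniformly bounded near $1$. Hence $\chi(\kappa)\le z_0-2\varepsilon$ for fixed $\varepsilon>0$ and $\kappa\in(\max_ky_k,1)$ depending only on $\delta$ and the menu.

Write $v_k=h_k/\|h_k\|$. Lemma 3 with $r=1$ bounds $\|\sum_ky_kh_kh_k^*\|/M$ by $\chi(\kappa)+o(1)$. Also $\max_k|\|h_k\|^2/M-1|\to0$ in probability. So $Z\succeq\varepsilon I$ with probability tending to one. We work on this event, and the errors below are in probability and uniform in $k$.

*The gains.* We use the usual leave-one-out calculation. Let $m_j=M^{-1}\operatorname{tr}Z^{-j}$ and $Z_k=Z+y_kv_kv_k^*\succeq Z$. The matrix $Z_k$ is independent of $v_k$. Concentration on the sphere, a union bound, and eigenvalue interlacing give $v_k^*Z_k^{-j}v_k=m_j+o(1)$ for $j=1,2$.

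By the Sherman–Morrison formula,
$$Z^{-1}v_k=\frac{Z_k^{-1}v_k}{1-y_kv_k^*Z_k^{-1}v_k}.$$
The reciprocal of this denominator is $1+y_kv_k^*Z^{-1}v_k\in[1,1+1/\varepsilon]$. Therefore
$$v_k^*Z^{-j}v_k=\frac{m_j}{(1-y_km_1)^j}+o(1),\qquad j=1,2.\tag{10}$$

On $[0,1/\max_ky_k)$, define the concave function
$$\phi(x)=z_0x-1-\frac1M\sum_k\frac{y_kx}{1-y_kx}.$$
Take traces in $I=ZZ^{-1}$ and $Z^{-1}=ZZ^{-2}$, and apply (10). This gives $\phi(m_1)=o(1)$ and $m_1=m_2\phi'(m_1)+o(1)$. Since $z_0^{-2}\le m_2\le m_1/\varepsilon$, we get $\phi'(m_1)\ge\varepsilon-o(1)$.

We also have $\phi(1)=0$ and $\phi'(1)\ge\delta$. Thus $\phi'$ is bounded below by a positive constant between $m_1$ and $1$, which forces $m_1\to1$. Now (10) gives $Mv_k^*\widetilde Qv_k=P(1+d_k)^2+o(1)$. In particular, the last test in Mechanism 1 passes with probability tending to one. ∎

### A.3 Proof of Proposition 1

Choose $\delta>0$ with $\mathbb E\max_{\mathcal M(\theta)}d^2<(1-2\delta)\beta$, and take $\varepsilon$ from Lemma 2. Let $\mathcal F$ be the compact convex set of distributions on $\mathcal M\cup\{(0,0)\}$ under which $\mathbb Ed^2\le(1-2\delta)\beta$. Suppose that each other EU picks an item according to $f\in\mathcal F$, independently of his direction, and reports that direction truthfully.

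*Truthful directions.* Consider an EU with channel $h$ who subscribes with direction $v$. Put $\rho=\|h\|^2/M$ and $c=|v^*h|^2/\|h\|^2$. The law of $Q$ is invariant under conjugation by unitaries that fix $v$. Averaging $h^*Qh$ over these unitaries gives
$$\rho M\Big(c\,v^*Qv+(1-c)\frac{P-v^*Qv}{M-1}\Big)\le\rho Mv^*Qv,$$
because the mechanism always ensures $Mv^*Qv\ge P$.

By Jensen's inequality, his expected utility is at most $\mathbb EU(\theta,\rho Mv^*Qv)$. This bound does not depend on $v$, and his true direction attains it.

*Choice of item.* Let $u_j(\theta,\rho;f)$ be his resulting payoff from item $j$. It is continuous in $f$.

Uniformly in $f$, we have $\sum_kd_k^2\le(1-\delta)M$ with probability tending to one. The tests in Mechanism 1 also bound $\|MQ\|$ by a constant. Hence $Mv^*Qv\to P(1+d_j)^2$ in $L^1$. For a subscriber this follows from Lemma 2. For a silent EU, with $v$ his true direction, it follows from concentration on the sphere.

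By (2), $u_j\to U(\theta,P(1+d_j)^2)-t_j$ as $K\to\infty$ and $\rho\to1$, uniformly in $f$. The menu is finite and $\rho\to1$ in probability. So, with probability tending to one over $(\theta,\rho)$, all best responses to all $f\in\mathcal F$ lie in $\mathcal M(\theta)$.

*Equilibrium.* The item distributions induced by mixed best responses to $f$ form the subdifferential at zero of $z\mapsto\mathbb E\max_j(u_j+z_j)$. This correspondence has non-empty convex values and a closed graph. For large $K$, the previous step shows that its values lie in $\mathcal F$.

Kakutani's theorem gives a fixed point. The corresponding choices depend only on $(\theta,\rho)$, which is independent of the direction, so the fixed point is an equilibrium. The two bounds follow from the convergences just proved. ∎

### A.4 Proofs of Theorem 1(a) and Lemma 1

Take $P=P^o$ and $\kappa$ slightly above $\kappa^o$, and let $d_\kappa$ solve (5). Then $\mathbb Ed_\kappa^2<\beta$. Choose $t_0$ slightly below
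$$\min_\theta\big[U(\theta,P^o(1+d_\kappa(\theta))^2)-\kappa d_\kappa(\theta)^2-U(\theta,P^o)\big].$$
Offer the prices $t_0+\kappa d^2$ on a fine grid of boosts covering the range of $d_\kappa$. As the grid is refined, silence leaves $\mathcal M(\theta)$, and the boosts in $\mathcal M(\theta)$ converge to $d_\kappa(\theta)$.

Proposition 1 and bounded convergence now give equilibria with welfare per EU arbitrarily close to $W^o$ and revenue per EU arbitrarily close to $R$. This proves $\liminf SW^o/K\ge W^o$. If $R>C(P^o)$, these mechanisms are feasible for large $K$, and a diagonal sequence has welfare $KW^o-o(K)$.

It remains to prove the upper bound in Lemma 1. Put
$$y=\frac{d^o}{1+d^o},\qquad\lambda=\frac{\kappa^o}{P^o},\qquad\mu=\beta+\mathbb Ed^o.$$
The first-order condition in (5) is $\partial_qU(\theta,q^o)=\lambda y$. With $d^o$ held fixed, the utility term in (4) thus has derivative $\lambda\mu$ at $P^o$. Since $C$ is convex, $P^o$ maximizes $\lambda\mu P-C(P)$ on $[0,P_{\max}]$.

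Write $y_k=y(\theta_k)$ and $q_k^o=q^o(\theta_k)$, and define
$$D(\theta,q)=U(\theta,q^o)+\lambda y\,(q-q^o)-U(\theta,q)\ge0,\qquad\Delta(Q)=K\mu\operatorname{tr}Q-\sum_ky_kq_k.$$
The law of large numbers gives $\sum_ky_kq_k^o=K\mu P^o+o_1(K)$. Substituting into (3) gives
$$SW(Q)\le KW^o-\sum_kD(\theta_k,q_k)-\lambda\Delta(Q)+o_1(K).\tag{11}$$

Lemma 3 with $r=1$ and $\kappa=1$ gives $\|\sum_ky_kh_kh_k^*\|\le K\mu+o_1(K)$. Hence
$$\Delta(Q)\ge-o_1(K)\quad\text{for all }Q\succeq0\text{ with }\operatorname{tr}Q\le P_{\max}.\tag{12}$$
Together, (11) and (12) prove the upper bound. ∎

### A.5 Proof of Theorem 1(b)

Suppose that feasible mechanisms satisfy $\mathbb E\,SW/K\to W^o$ along a subsequence. We show that $C(P^o)\le R$.

*Step 1: Received and transmitted powers converge.* By (11) and (12), both $\mathbb E\sum_kD(\theta_k,q_k)$ and $\mathbb E|\Delta(Q)|$ are $o(K)$. The function $D(\theta,\cdot)$ is convex and vanishes only at $q^o(\theta)$. By compactness, for each $\eta>0$ there is $L'_\eta$ with $|q-q^o|\le\eta+L'_\eta D$. Since $K\mu P=\sum_ky_kq_k+\Delta(Q)$, we obtain
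$$\mathbb E\sum_k|q_k-q_k^o|=o(K),\qquad\mathbb E|P-P^o|\to0.\tag{13}$$

*Step 2: No beam carries a fixed amount of power.* Fix $\epsilon>0$, and choose $T$ with $\epsilon T^2\ge\max_\theta q^o(\theta)$. The function $f_k(z)=y_k[z^2-(z-T)_+^2]$ is convex, and
$$f_k^1(z)\le d^o(\theta_k)z^2-y_k(z-T)_+^2.$$
Lemma 3 therefore gives, simultaneously for all unit vectors $b$,
$$\Delta(bb^*)\ge c_TK-\sum_k(|b^*h_k|-T)_+^2-o_1(K).$$
Here $c_T=\mathbb Ey\cdot\mathbb E(|G|-T)_+^2>0$, with $G\sim\mathcal{CN}(0,1)$.

If $\|Q\|\ge\epsilon$, then $Q\succeq\epsilon bb^*$ for some unit $b$. For this $b$,
$$\epsilon(|b^*h_k|-T)_+^2\le(q_k-\epsilon T^2)_+\le|q_k-q_k^o|.$$
Using the linearity of $\Delta$ and applying (12) to $Q-\epsilon bb^*$, we get
$$\Delta(Q)+\sum_k|q_k-q_k^o|\ge\epsilon c_TK-o_1(K).$$
By Step 1, this event has vanishing probability. So $\|Q\|\to0$ in probability.

Now $\mathbb E_h|h^*Qh-P|\le\|Q\|_F\le\sqrt{P_{\max}\|Q\|}$. By (2), (9), (13), and Lemma 4,
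$$\liminf V(\theta)\ge U(\theta,P^o)\quad\text{for every }\theta.\tag{14}$$

*Step 3: Information rents.* By (13), along a further subsequence, $\int|q-q^o(\theta)|\,d\nu_\theta\to0$ on a set $\Theta_0$ of full $F$-measure. This set is dense in $\Theta$. For $\theta,\theta'\in\Theta_0$, (9) and (2) give
$$\liminf\,[V(\theta)-V(\theta')]\ge U(\theta,q^o(\theta'))-U(\theta',q^o(\theta')).$$

Let $V^o(\theta)=U(\theta,q^o(\theta))-\kappa^od^o(\theta)^2$. Optimality in (5) gives
$$V^o(\theta)-V^o(\theta')\le U(\theta,q^o(\theta))-U(\theta',q^o(\theta)).$$
The two right sides differ by $o(\|\theta-\theta'\|)$ uniformly. Indeed, $q^o$ is continuous and positive, and $\nabla_\theta U$ is uniformly continuous on the relevant compact set.

Since $\Theta$ is convex, any two points of $\Theta_0$ are joined by finite chains in $\Theta_0$ with bounded length and arbitrarily small steps. Summing along such chains gives
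$$\liminf\,[V(\theta)-V(\theta')]\ge V^o(\theta)-V^o(\theta').$$
Add (14) at $\theta'$, and let $\theta'$ approach a minimizer of $s$. This yields $\liminf V(\theta)\ge V^o(\theta)-\min s$ on $\Theta_0$.

Since $V\ge0$, Fatou's lemma gives
$$C(P^o)\le\limsup\mathbb E\tau(\theta)\le\mathbb EU(\theta,q^o)-\mathbb EV^o+\min s=R.\qquad∎$$

### A.6 Proof of Theorem 2

#### A.6.1 Achievability

Let $(P,d)$ be feasible in (8), with $P>0$. (The case $P=0$ has value zero.) Since $C(P)/P^a$ is strictly increasing, lowering $P$ slightly makes the budget constraint strict. Truncating $d$ and scaling it down slightly then makes it bounded, with $\mathbb Ed^2<\beta$. By dominated convergence, the budget constraint remains strict and the objective changes arbitrarily little.

Extend $d$ by zero below $\underline\theta$ and by a constant above $\overline\theta$. Round its values down to a fine grid. Move each jump slightly to a point that is not an atom of $F$, choosing the side that preserves the value at the original jump. These step functions converge to $d$ boundedly and pointwise. So we may assume that $d$ has finitely many jumps $0<c_1<\dots<c_J$, none at an atom.

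Let $d_j$ and $g_j$ be the values after the $j$th jump, with $g_0=0$. Offer $d_j$ at the price
$$t_j=P^a\sum_{i\le j}c_i(g_i-g_{i-1}).$$
Almost every $\theta$ then has the unique best boost $d(\theta)$, with price $P^a[\theta g(\theta)-\int_0^\theta g]$. Proposition 1 gives a feasible mechanism with the required welfare.

#### A.6.2 An inequality for covariances of every rank

Let $a\ge1/2$, and let $e:\Theta\to[0,\infty)$ be bounded and measurable. Put
$$w=e(1+e)^{1-2a},\qquad\Psi=\mathbb E\big[w\,((1+e)^{2a}-1)\big]+a(\beta-\mathbb Ee^2).$$
We claim that, for all $Q\succeq0$,
$$\sum_kw(\theta_k)\big[q_k^a-\mathbb E_h(h^*Qh)^a\big]\le(\operatorname{tr}Q)^a\big(K\Psi+o_1(K)\big).\tag{15}$$

By homogeneity, assume $\operatorname{tr}Q=1$. Define
$$m_\theta(z)=\sup_{x\ge0}\Big\{w(\theta)\big[(\sqrt z+\sqrt x)^{2a}-z^a\big]-ax\Big\}.$$
The expression in square brackets equals
$$2a\int_0^1x^{1/2}\big[(\sqrt z+t\sqrt x)^2\big]^{a-1/2}\,dt.$$
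Both $x$ and $(\sqrt z+t\sqrt x)^2$ are concave in $(z,x)$. Their exponents are non-negative and sum to $a<1$, so the integrand is jointly concave. Hence $m_\theta$ is concave.

At $z=1$, the maximizer is $x=e(\theta)^2$. Therefore $\Psi=a\beta+\mathbb Em_\theta(1)>0$.

Apply Lemma 3 with $\kappa=a$ to the convex functions $f_k(z)=w(\theta_k)z^{2a}$. Here $f_k^\kappa(z)=f_k(z)+m_{\theta_k}(z^2)$, and Jensen's inequality gives $\mathbb E_hm_\theta(h^*Qh)\le m_\theta(1)$. This proves (15) for rank at most any fixed $r$.

For general $Q$, draw independent $b_1,\dots,b_r\sim\mathcal{CN}(0,Q)$, and let $\widehat Q=r^{-1}\sum_ib_ib_i^*$. For each fixed $h$,
$$\mathbb E_b(h^*\widehat Qh)^a=\vartheta_r(h^*Qh)^a.$$
Here $\vartheta_r$ is the $a$th moment of the mean of $r$ independent standard exponentials, so $\vartheta_r\to1$. Also $\mathbb E_b(\operatorname{tr}\widehat Q)^a\le1$. Averaging the rank-$r$ bound gives (15) with an extra factor $1/\vartheta_r$. Since $r$ is arbitrary, the claim follows.

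#### A.6.3 Converse

For a feasible mechanism, put
$$x(\theta)=\int q^a\,d\nu_\theta,\qquad\ell=\int q^a\,d\nu_\varnothing,\qquad g_K=(x-\ell)_+.$$
By (9), $u(\theta)=V(\theta)-\theta\ell$ is non-negative and convex, with subgradient $x(\theta)-\ell$. Hence $g_K$ is non-decreasing, and
$$u(\theta)\ge u(\theta)-\min_{[\underline\theta,\theta]}u=\int_{\underline\theta}^\theta g_K.$$

Let $P_K=(\mathbb EP^a)^{1/a}$. Jensen's inequality gives $C(P_K)\le\mathbb EC(P)$. With Lemma 4, it also gives $\ell\le P_K^a+o(1)$. Since $\tau=\theta(x-\ell)-u$, it follows that
$$C(P_K)\le\mathbb E\Big[\theta g_K-\int_{\underline\theta}^\theta g_K\Big],\qquad\frac{\mathbb E\,SW}K\le\mathbb E\big[\theta(P_K^a+g_K)\big]-C(P_K)+o(1).\tag{16}$$

Moreover, $\mathbb E[x^{1/a}]\le\mathbb E[P\|H\|^2]/K=O(1)$, so $x$ and $g_K$ are uniformly integrable. By Helly's selection theorem, every subsequence has a further one along which $P_K\to\bar P$ and $g_K\to\bar g$, pointwise in $[0,\infty]$ and in $L^1(F)$.

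If $\bar P=0$, the same moment bound gives $\mathbb Ex\to0$, and the limiting welfare is at most $0\le W^*$. Otherwise define a non-decreasing $d$ by
$$\bar g=\bar P^a\big[(1+d)^{2a}-1\big].$$
By (16) and Fatou's lemma, $(\bar P,d)$ satisfies the budget constraint in (8), and its objective bounds the limiting welfare.

It remains to check $\mathbb Ed^2\le\beta$. Apply (15) with $e=\min(d,L)$ and take expectations. Lemma 4 and the law of large numbers give
$$\mathbb E[w(x-\ell)]\le P_K^a\Psi+o(1).$$
Wherever $w>0$, we have $\bar g>0$ and therefore $x-\ell\to\bar g$. By uniform integrability,
$$\mathbb E\big[w((1+e)^{2a}-1)\big]\le\bar P^{-a}\,\mathbb E[w\bar g]\le\Psi.$$
By the definition of $\Psi$, this says that $\mathbb Ee^2\le\beta$. Letting $L\to\infty$ completes the proof. ∎

### A.7 Proof of Corollary 1

With identical types, normalize $\theta=1$. Then $d^o=\sqrt\beta$ and $R=(\gamma^a-1)(P^o)^a$. The first-order condition in $P$ gives $C(P^o)=(a/\zeta)\gamma^a(P^o)^a$. Comparing the two proves (a).

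For $\beta\le\beta^*$, the solution of (8) has $d=\sqrt\beta$ and a binding budget constraint. Its welfare is $P^a$, where $(P/P^o)^{\zeta-a}=(\zeta/a)(1-\gamma^{-a})$. Dividing by $W^o=(1-a/\zeta)\gamma^a(P^o)^a$ proves (b).

In (c), $d^o=b\theta$ with $b=\sqrt{\beta/\mathbb E[\theta^2]}$, and $\kappa^o=\sqrt{P^o}/(2b)$. Thus
$$R=\tfrac12b\sqrt{P^o}\big(\mathbb E[\theta^2]+\underline\theta^2\big),\qquad C(P^o)=\tfrac12\sqrt{P^o}\big(\mathbb E\theta+b\,\mathbb E[\theta^2]\big).$$
So $R-C(P^o)$ has the sign of $b\underline\theta^2-\mathbb E\theta$. ∎

## Appendix B: The Gaussian Comparison

### B.1 Sudakov–Fernique with Antisymmetric Errors

**Lemma 5.** *Fix $A,\delta,L>0$ and an integer $m$. For each $M$, let $X,Y$ be centered Gaussian vectors with variances $O(M)$, indexed by a set of size at most $e^{AM}$. Let $\sigma_i$ be unit vectors in a real Euclidean space, and let $\omega_1,\dots,\omega_m$ be antisymmetric bilinear forms of norm at most one. Suppose that*
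$$\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2+\delta M+LM\sum_l|\omega_l(\sigma_i,\sigma_j)|.$$
*Then, for any constants $c_i$,*
$$\mathbb E\max_i(X_i+c_i)\le\mathbb E\max_i(Y_i+c_i)+\sqrt{A\delta}\,M+o(M).$$

*Proof.* Take $X$ and $Y$ independent. Enumerate the kernels
$$\langle\sigma,\sigma'\rangle^{2p}\quad\text{and}\quad\langle\sigma,\sigma'\rangle^{2p}+\omega_l(\sigma,\sigma')^{2p},\qquad p\ge1,\ l\le m,$$
as $\mathcal C_1,\mathcal C_2,\dots$. Each has diagonal one. Each is positive semidefinite, because an even tensor power of a skew-symmetric contraction is a symmetric contraction.

Let $G_j$ be independent Gaussian processes with these covariances. Put $s_j=2^{-j}M^{3/8}$, and let the $x_j$ be independent and uniform on $[1,2]$. With $b=2\sqrt{A/\delta}$, define
$$\varphi=\log\sum_i\exp\Big(b\big(\sqrt t\,X_i+\sqrt{1-t}\,Y_i+c_i\big)+\sum_js_jx_jG_j(i)\Big).$$
Let $\langle\cdot\rangle$ average over independent samples (replicas) from the associated Gibbs measure. Superscripts label replicas, and $\mathbb E$ is taken at fixed $x$.

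The $G_j$ change $\mathbb E\varphi$ by $O(M^{3/4})$. Gaussian integration by parts gives
$$\partial_t\,\mathbb E\varphi\le\frac{b^2M}4\Big(\delta+L\sum_l\mathbb E\langle|\omega_l^{12}|\rangle\Big).$$
Replacing a maximum by a log-sum-exp costs at most $AM/b$, and $A/b+b\delta/4=\sqrt{A\delta}$. By dominated convergence, it suffices to show that $\mathbb E_x\mathbb E\langle|\omega^{12}|\rangle\to0$ for each fixed $t$ and $\omega=\omega_l$.

*Ghirlanda–Guerra identities.* Fix $j$, and regard $\varphi$ as a convex function of $x_j\in[0,3]$. Then $\varphi'=s_j\langle G_j\rangle$, and
$$\mathbb E\varphi'=x_js_j^2\,\mathbb E\langle1-\mathcal C_j^{12}\rangle\in[0,6s_j^2].$$
Integrating $\mathbb E\varphi''$ gives $\int_1^2\mathbb E\langle(G_j-\langle G_j\rangle)^2\rangle\,dx_j\le6$.

The Gaussian Poincaré inequality gives $\mathbb E|\varphi-\mathbb E\varphi|=O(\sqrt M)$. Bounding $\varphi'$ by difference quotients with step $\eta=M^{-1/8}$ then yields
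$$\int_1^2\mathbb E|\varphi'-\mathbb E\varphi'|\,dx_j\le12\eta s_j^2+O(\sqrt M/\eta)=o(s_j^2).$$
Consequently $\mathbb E_x\mathbb E\langle|G_j-\mathbb E\langle G_j\rangle|\rangle=o(s_j)$.

Let $f$ be a function of $\nu$ replicas with $|f|\le1$. Integrating $\mathbb E\langle fG_j(i^1)\rangle-\mathbb E\langle f\rangle\mathbb E\langle G_j\rangle$ by parts gives
$$\Big|\nu\,\mathbb E\langle f\,\mathcal C_j^{1,\nu+1}\rangle-\mathbb E\langle f\rangle\,\mathbb E\langle\mathcal C_j^{12}\rangle-\sum_{c=2}^\nu\mathbb E\langle f\,\mathcal C_j^{1c}\rangle\Big|\le\epsilon_{M,j}(x),\qquad\mathbb E_x\epsilon_{M,j}\to0.\tag{17}$$

*Large cliques.* Suppose that $\mathbb E_x\mathbb E\langle|\omega^{12}|\rangle\not\to0$. Choose a subsequence and values of $x$ along which $\mathbb E\langle|\omega^{12}|\rangle$ stays bounded below and $\sum_j2^{-j}\min(1,\epsilon_{M,j})\to0$. Along a further subsequence, the array $(|\omega^{cc'}|)$ converges in law to an exchangeable array $(\Omega^{cc'})$.

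By linearity, (17) holds in the limit for all even polynomials in $\omega$. These are dense among continuous functions of $|\omega|$. So, conditionally on the array for the first $\nu$ replicas, $\Omega^{1,\nu+1}$ has law
$$\frac1\nu\Big(\operatorname{Law}(\Omega^{12})+\sum_{c=2}^\nu\delta_{\Omega^{1c}}\Big).$$

Choose $\epsilon>0$ with $p_0=\Pr(\Omega^{12}>\epsilon)>0$. Let $E_\nu$ be the event that $\Omega^{cc'}>\epsilon$ for all distinct $c,c'\le\nu$. Given $E_\nu$, each of the $\nu$ pairs involving replica $\nu+1$ fails this inequality with probability $(1-p_0)/\nu$. A union bound gives $\Pr(E_{\nu+1})\ge p_0\Pr(E_\nu)$.

Every $E_\nu$ is open and has positive probability. Hence there are arbitrarily large families of unit vectors with $|\omega(\sigma_c,\sigma_{c'})|>\epsilon$ for all distinct pairs.

*Contradiction.* Fix $\eta>0$ and an integer $J$. By Ramsey's theorem, a large enough ordered family contains $2J$ vectors with two properties. All $\omega(\sigma_c,\sigma_{c'})$ with $c<c'$ have the same sign, and all pairwise inner products lie in an interval of length $\eta$.

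Let $\bar\sigma$ and $\bar\sigma'$ be the averages of the first and last $J$ vectors. Then $\|\bar\sigma-\bar\sigma'\|^2\le2\eta+4/J$, whereas
$$\epsilon<|\omega(\bar\sigma,\bar\sigma')|=|\omega(\bar\sigma,\bar\sigma'-\bar\sigma)|\le\|\bar\sigma-\bar\sigma'\|.$$
This is impossible for small $\eta$ and large $J$. ∎

### B.2 Proof of Lemma 3

Implicit constants depend only on $r,L,\kappa_0,\kappa$. Both $f_k$ and $f_k^\kappa$ are non-negative, convex, non-decreasing, and $O(1+z^2)$. Their slopes are therefore $O(1+z)$.

Write $Q=B^*B$ with $B\in\mathbb C^{r\times M}$ and $\|B\|_F=1$. Let $f_k^\dagger(y)=\sup_{z\ge0}[yz-f_k(z)]\ge0$. For $\Xi=(\xi_1,\dots,\xi_n)\in\mathbb C^{r\times n}$, set
$$X(B,\Xi)=\operatorname{Re}\operatorname{tr}(\Xi^*BH),\qquad c(\Xi)=-\sum_kf_k^\dagger(\|\xi_k\|).$$
By convex duality, $\sum_kf_k(\|Bh_k\|)=\max_\Xi(X+c)$. With probability tending to one, $\|H\|=O(\sqrt M)$. On this event we may restrict to $\|\Xi\|_F^2=O(M)$ and $c(\Xi)>-\infty$.

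*Discretization.* Fix small $\epsilon,\delta>0$. Divide the index set into cells on which $BB^*$ and $\Xi\Xi^*/M$ vary by at most $\delta$. The number of cells is bounded independently of $M$. Fix a cell, and let $S_0$ and $T_0$ be the values of $BB^*$ and $\Xi\Xi^*$ at one of its points.

Divide the cell into $\exp(O(M\log(1/\epsilon)))$ pieces of diameter at most $\epsilon$ in the metric $\|B-B'\|_F+\|\Xi-\Xi'\|_F/\sqrt M$. From each piece, keep a point at which $c$ is within one of its supremum. On the event above, this lowers $\sup(X+c)$ by at most $O(\epsilon M)+1$.

*Comparison.* With independent standard complex Gaussian matrices $G$ and $G'$, define
$$Y(B,\Xi)=\operatorname{Re}\operatorname{tr}(\Xi^*S_0^{1/2}G)+\operatorname{Re}\operatorname{tr}(B^*T_0^{1/2}G').$$
For two points of the cell, put $D_B=(B-B')(B-B')^*$ and $D_\Xi=(\Xi-\Xi')(\Xi-\Xi')^*$. Then
$$\mathbb E(Y-Y')^2=\tfrac12\operatorname{tr}(S_0D_\Xi)+\tfrac12\operatorname{tr}(T_0D_B).$$

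The Hermitian parts of $BB'^*$ and $\Xi'\Xi^*$ are $S_0-D_B/2+O(\delta)$ and $T_0-D_\Xi/2+O(\delta M)$. Let $A_B$ and $A_\Xi$ be their skew-Hermitian parts. Expanding $\mathbb E(X-X')^2=\frac12\|B^*\Xi-B'^*\Xi'\|_F^2$ gives
$$\mathbb E(X-X')^2=\mathbb E(Y-Y')^2-\tfrac14\operatorname{tr}(D_BD_\Xi)-\operatorname{tr}(A_BA_\Xi)+O(\delta M).$$

Here $\operatorname{tr}(D_BD_\Xi)\ge0$ and $\|A_\Xi\|_F=O(M)$. The real and imaginary parts of the entries of $A_B$ are antisymmetric real bilinear forms in $(B,B')$, each of norm at most one. So Lemma 5 applies with $\sigma=B$.

*Evaluation.* Let $z_k$ be the norm of the $k$th column of $S_0^{1/2}G$. The first term of $Y$ is at most $\sum_k\|\xi_k\|z_k$. The second is at most $\|T_0^{1/2}G'\|_F$, whose expectation is at most
$$\sqrt{M\operatorname{tr}T_0}\le\kappa M+\frac{\operatorname{tr}T_0}{4\kappa}.$$
Throughout the cell, $\operatorname{tr}T_0=\sum_k\|\xi_k\|^2+O(\delta M)$. Since $y^2/(4\kappa)=\sup_{d\ge0}(yd-\kappa d^2)$ for $y\ge0$,
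$$\sup_{y\ge0}\Big[yz+\frac{y^2}{4\kappa}-f_k^\dagger(y)\Big]=f_k^\kappa(z).$$
It follows that
$$\mathbb E\max(Y+c)\le\kappa M+\sum_k\mathbb Ef_k^\kappa(z_k)+O(\delta M).$$

For each $B$ in the cell, $\|(BB^*)^{1/2}-S_0^{1/2}\|\le\sqrt\delta$. Hence $\mathbb Ef_k^\kappa(z_k)=\mathbb E_hf_k^\kappa(\|Bh\|)+O(\sqrt\delta)$.

Finally, the maximum of $X+c$ over the retained points has variance $O(M)$. Combining the boundedly many cells proves the desired inequality, with probability tending to one, up to an error
$$O\big(\epsilon+\sqrt{\delta\log(1/\epsilon)}\big)M+o(M).$$
Choosing $\epsilon$ and then $\delta$ small makes this less than $\eta M$. The argument applies along every sequence of admissible data, which gives the stated uniformity. ∎
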